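# Beyond 1 − 1/e for Temperature Maximization on Anisotropic Diffusion with Bounded Dissipation Spread

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim, Xing, Fei-Fei and Kanade showed that temperature under linear anisotropic diffusion is submodular in the set of heat sources, so that greedy placement of $K$ sources attains $1-1/e$ of the optimum. We prove that diffusion on a finite graph with symmetric conductances also has an exchange property, which submodularity does not imply. Let $\kappa<\infty$ bound the ratio between the largest and smallest dissipation rates. At every time horizon, finite or infinite, the worst-case ratio of the greedy algorithm is $1-1/e+\Theta(\kappa^{-1/2})$. With uniform dissipation it therefore beats $1-1/e$ by a constant independent of the graph, the budget and the time. A stratified greedy algorithm attains $1-1/e+\Omega(1/\log^2(2\kappa))$ in the steady state, and $1-1/e+\Omega(1/\log^C(2\kappa))$ at every finite time, for an absolute constant $C$. The guaranteed surpluses are small, and we do not optimize the constants.

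## 1. Introduction

Temperature maximization asks for the $K$ source locations that heat a diffusive system the most. Kim et al. [6] introduced it as a common model for diversity ranking and image segmentation, and built their cosegmentation method CoSand on it. Their main theorem states that the temperature is nondecreasing and submodular at every time. This gives the greedy algorithm the factor $1-1/e$ of [8].

That argument does not use the symmetry of heat conduction. The standard bad instances for the greedy algorithm have an optimal solution whose members do not overlap, together with decoys that take a little from each member. Symmetry works against this pattern, since heat that flows from an optimal source to a decoy can flow on to another optimal source. The main ways to suppress this flow are uneven dissipation and a finite time horizon. We measure the effect of the first, and show that the second cannot lower the worst-case surplus by more than a constant factor.

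### 1.1. Relations to Previous Work

**Submodular optimization:** For coverage functions, improving $1-1/e$ by a constant is NP-hard [3]. Better ratios hold under bounded curvature [2]. The curvature of temperature can be arbitrarily close to one, even with uniform dissipation.

**Diffusion and random walks:** Related hitting objectives appear in opinion maximization [4], random-walk domination [7] and discounted hitting domination [1]. These works also rely on the generic factor $1-1/e$. We know of no published constant improvement for the objective of [6].

**Undirected cascades:** The closest work is that of Khanna and Lucier [5], who showed that greedy beats $1-1/e$ by a constant for independent cascades on undirected graphs. We borrow their overall strategy: a nearly tight greedy run forces a rigid structure, which symmetry then excludes. Symmetry does not always suffice. Schoenebeck, Tao and Yu [10] showed that greedy has no constant surplus for undirected linear thresholds. Our tight example adapts their use of heavy nodes to imitate directed edges.

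| Work | Model | Algorithm | Surplus over $1-1/e$ for large $K$ |
|---|---|---|---|
| Ours | Diffusion, any time | Greedy | $\Theta(\kappa^{-1/2})$ |
| Ours | Diffusion, steady state | Stratified greedy | $\Omega(1/\log^2 2\kappa)$ |
| Ours | Diffusion, finite time | Stratified greedy | $\Omega(1/\log^C 2\kappa)$ |
| [6] | Diffusion, any time | Greedy | $\ge 0$ |
| [5] | Undirected independent cascade | Greedy | $\Omega(1)$ |
| [10] | Undirected linear threshold | Greedy | $o(1)$ |

Table 1. Worst-case guarantees. Here $\kappa$ bounds the ratio of dissipation rates.

### 1.2. Summary of Contributions

Our results concern total temperature on a finite graph with symmetric conductances.

(1) We strengthen the submodularity theorem of [6] by an exchange inequality. It holds at every time, with a loss governed by $\sqrt\kappa$ (Theorem 1).

(2) We determine the order in $\kappa$ of the worst-case greedy surplus, at every time (Theorem 2).

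(3) We give an algorithm whose surplus decays only polylogarithmically in $\kappa$ (Theorem 3). For large $\kappa$, its worst-case ratio is strictly better than that of greedy.

## 2. Exchange and Diffusion

### 2.1. Greedy Optimization on Anisotropic Diffusion

A system consists of a finite set $V$, conductances $d_{xy}=d_{yx}\ge0$ and dissipation rates $z_x\ge0$. Put

$$(Qf)(x)=\sum_y d_{xy}\,(f(x)-f(y))+z_xf(x).$$

Given sources $S\subseteq V$, the temperature $u(x,t;S)$ equals one on $S$. Elsewhere it starts at zero and satisfies $\partial_tu=-Qu$. For a fixed $t\in(0,\infty]$ and a budget $K\le|V|$, the problem is

$$\max_{|S|\le K}U(S),\qquad U(S)=\sum_x u(x,t;S).$$

We write $U(A\mid S)=U(A\cup S)-U(S)$. A greedy step adds a new vertex of largest marginal gain. As in [6], values of $U$ are taken to be exact. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

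Let $P_x$ be the law of the walk that starts at $x$, jumps from $v$ to $w$ at rate $d_{vw}$, and dies at $v$ at rate $z_v$. Let $\tau_S$ be its hitting time of $S$. By the backward equation, $u(x,t;S)$ is the probability that this walk hits $S$ by time $t$. Let $\mu^a=\sum_xP_x$, with paths observed up to time $a$, and let $\mu=\mu^t$. Then $U(S)=\mu(\text{hit }S)$. Define the *overlap*

$$D(O\mid X)=\mu(\text{visit at least two distinct vertices of }O,\ \text{miss }X).$$

The *spread* of the system is $\kappa=z_{\max}/z_{\min}$. Put $\lambda=1$ if $z\equiv0$ or $tz_{\max}\le8$. In all other cases, Theorems 1 and 2 assume $z_{\min}>0$, and we put $\lambda=\sqrt\kappa$.

**Theorem 1 (Exchange on Anisotropic Diffusion).** *There is an absolute constant $\gamma\in(0,1)$ with the following property. Let $X,O\subseteq V$ with $O\neq\emptyset$. Let $s_1,\dots,s_n$ be distinct vertices, $S_i=\{s_1,\dots,s_i\}$ and $A=S_n$. Put*

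$$y=U(X)+\lambda\,\big(U(A\mid O)+D(O\mid X)\big).$$

*Then there are $o_1,\dots,o_n\in O$ such that*

$$\sum_{i=1}^nU\big(s_i\mid S_{i-1}\cup\{o_i\}\big)\le C\,y^{\gamma}\,U(A\cup O)^{1-\gamma}.$$

**Proof.** See Sections A.1–A.3 of the supplementary material.

Informally, suppose that $O$ has little overlap and makes $A$ nearly redundant. Then a typical source of $A$ is made nearly redundant by a *single* source of $O$. The set $X$ lets us ignore overlap that the first greedy steps have already covered.

**Theorem 2 (Greedy Ratio).** *Let $t\in(0,\infty]$.*

*(a) For every system as above and every $K$, greedy attains at least $1-1/e+c/\lambda$ of the optimum.*

*(b) For every $\kappa\ge1$, there are a system of spread at most $\kappa$ and a budget for which greedy attains at most $1-1/e+C/\sqrt\kappa$ of the optimum.*

**Proof of (a).** Greedy is optimal for $K=1$, so let $K\ge2$. Let $O$ be optimal with $|O|=K$, and rescale $\mu$ so that $U(O)=1$. Let $s_i$ be the greedy choices, $g_i$ their gains, and $F_n=U(S_n)$. Write $F_K=1-1/e+\sigma$. We have

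$$Kg_{n+1}=1-F_n+W_n+Y_n+Z_n,$$

where

$$W_n=U(S_n\mid O),\qquad Y_n=\sum_{o\in O}U(o\mid S_n)-U(O\mid S_n),\qquad Z_n=\sum_{o\in O}\big(g_{n+1}-U(o\mid S_n)\big).$$

The sequence $W_n$ is nonnegative and nondecreasing, and every term of $Z_n$ is nonnegative. Let $N$ count the distinct vertices of $O$ on a path. Then $Y_n$ is the integral of $(N-1)_+$ over the paths missing $S_n$. Hence $Y_n$ is nonincreasing and at least $D(O\mid S_n)$.

Unrolling the recurrence for $1-F_n$, and using $(1-1/K)^K\le1/e\le(1-1/K)^{K-1}$, gives

$$\sum_{n=0}^{K-1}(W_n+Y_n+Z_n)\le eK\sigma.\tag{1}$$

For $\eta\in(0,1)$ and $n=\lfloor\eta K\rfloor$, we obtain

$$Y_n\le e\sigma/\eta,\qquad F_n\le\eta+e\sigma.\tag{2}$$

The first bound follows from (1). The second follows from $1/e-\sigma=1-F_K\le e^{\eta-1}(1-F_n)$.

We may assume $F_K\le2/3$, so that every $g_i\ge1/(3K)$. With $C$ as in Theorem 1, fix $y_0\in(0,1)$ such that $2Cy_0^\gamma\le1/24$. Apply that theorem with

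$$A=S_m,\quad m=\lceil K/2\rceil,\qquad X=S_{\lfloor\eta K\rfloor},\quad\eta=y_0/2.$$

Note that $U(A\cup O)\le2$. Since $K-m\ge K/3$, inequality (1) gives $W_m\le3e\sigma$. Thus

$$y\le y_0/2+e\sigma+\lambda\,(3e\sigma+e\sigma/\eta).$$

If $y>y_0$, then $\sigma\ge c/\lambda$, as required.

Otherwise the numbers $b_i=U(s_i\mid S_{i-1}\cup\{o_i\})$, $i\le m$, sum to at most $1/24$. Call $i$ *clean* if $b_i<1/(6K)$. At least $K/4$ indices are clean. Adding $s_i$ and $o_i$ in the two possible orders gives

$$g_i+U(o_i\mid S_i)=U(o_i\mid S_{i-1})+b_i.$$

Since $U(o_i\mid S_{i-1})\le g_i$, a clean index satisfies

$$U(o_i\mid S_i)\le b_i<\frac1{6K}<g_i-b_i\le U(o_i\mid S_{i-1}).$$

The gain of a vertex falls through $1/(6K)$ at most once, so clean indices have distinct $o_i$. Each contributes at least $1/(6K)$ to $Z_n$ for $m\le n<K$. Hence $Z_n\ge1/24$ for these $n$, and (1) gives $\sigma\ge1/(72e)$. ∎

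### 2.2. Example: Hubs and Decoys

**Proof of Theorem 2(b).** We may assume $K=\lfloor\sqrt\kappa\rfloor\ge20$. We first work in the steady state, with a weight on each node in the objective. Put

$$r=1-1/K-4/K^2,\qquad w=r^K\ge1/4.$$

There are $K$ *decoys*, and decoy $i$ has weight and dissipation $m_i=(1-r)r^{i-1}$. There are $K$ *hubs*, each with weight $w/K$ and dissipation $Kw$. Decoy $i$ is joined to every hub by conductance $m_i$. The total weight is one.

From a decoy, the walk moves to a hub with probability $K/(K+1)$. The hubs therefore have value at least $K/(K+1)$. From a hub, the walk moves to a decoy with probability at most $3/K$. Thus any walk makes at most $1/(1-3/K)$ hub visits in expectation.

Suppose only decoys have been chosen, and $i$ is the first unchosen one. The unchosen nodes have total weight at most $r^{i-1}$. By symmetry, each hub has gain at most

$$\frac{r^{i-1}}{K-3}<\frac{(K+4)\,r^{i-1}}{K^2}=m_i.$$

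Decoy $i$ has gain at least $m_i$, so greedy chooses all $K$ decoys. Their value is at most $1-w+3/K=1-1/e+O(1/K)$.

To remove the weights, let $n$ be a common denominator of them. Replace a node of weight $m$ by a clique of $nm$ vertices, and multiply the conductances between nodes by $n$. Give each vertex dissipation $1$ in a decoy and $K^2$ in a hub. The spread is $K^2\le\kappa$.

As the conductances inside the cliques tend to infinity, $U(S)/n$ tends to the weighted value of the nodes that $S$ meets. The strict comparisons above therefore persist for large finite conductances. For finite $t$, also multiply all rates by a large factor. This preserves the spread and brings every $U(S)$ arbitrarily close to its steady-state value. ∎

## 3. Stratified Source Placement

In the example, walks started at hubs die much sooner than walks started at decoys. Algorithm 1 separates such vertices by a score that measures lifetime. Put

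$$\tilde z=z+1/t,\qquad \tilde\kappa=\tilde z_{\max}/\tilde z_{\min},\qquad L=1+\lfloor\log_2\tilde\kappa\rfloor.$$

In this section we require $z_{\min}>0$ only when $t=\infty$. Whenever $\kappa$ is defined, $\tilde\kappa\le\kappa$.

**Algorithm 1: Stratified greedy.**

1. Set $n_0=\lfloor K/2\rfloor$ if $t=\infty$, and $n_0=0$ otherwise. Let $X$ consist of the first $n_0$ greedy choices.
2. Let $G$ be the inverse of the principal submatrix of $Q+t^{-1}I$ on $V\setminus X$. Compute $\ell(v)=(G\mathbf1)(v)/(G\tilde z)(v)$.
3. Divide $V\setminus X$ into *strata* according to $\lfloor\log_2(\tilde z_{\max}\ell(v))\rfloor$.
4. For each stratum and each $0\le k\le K-n_0$ not exceeding its size, extend $X$ by $k$ greedy steps restricted to that stratum. Complete the set to size $K$ by unrestricted greedy steps.
5. Return the best set found.

Since $G$ is entrywise nonnegative, $1/\tilde z_{\max}\le\ell\le1/\tilde z_{\min}$. There are thus at most $L$ strata, and $\ell$ varies by a factor of at most two on each. The algorithm uses $O(LK^2|V|)$ evaluations of $U$.

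Within one stratum, greedy nearly matches any set that has little overlap.

**Lemma 1.** *Let $O'$ be a nonempty subset of a stratum. Let $A$ consist of the first $|O'|$ restricted greedy choices in that stratum. Then*

$$U(O'\mid X)-U(A\mid X)\le\begin{cases}C\sqrt{D(O'\mid X)\,U(A\mid X)},&t=\infty,\\[2pt] C\,D(O'\mid\emptyset)^\gamma\,U(A\cup O')^{1-\gamma},&t<\infty.\end{cases}$$

**Proof.** See Section A.4.

**Theorem 3 (Stratified Ratio).** *Algorithm 1 attains at least $1-1/e+c/L^2$ of the optimum when $t=\infty$, and at least $1-1/e+c/L^{4/\gamma}$ when $t<\infty$.*

**Proof.** Let $K\ge2$, normalize as in Theorem 2, and let the output have value $1-1/e+\sigma$. The choice $k=0$ is plain greedy, so $\sigma>0$ and (2) holds with this $\sigma$. We may assume $\sigma\le1/(24eL^2)$. The output then has value below $2/3$, so $R=1-U(X)$ satisfies $1/3\le R\le e^{-n_0/K}$.

Split $O\setminus X$ into at most $2L$ groups $O_j$, each inside one stratum and of size at most $K-n_0$. Let $A_j$ be the corresponding sets in Lemma 1. Put $x_j=|O_j|/K$ and $a_j=U(A_j\mid X)$. The algorithm tries the greedy completion of $X\cup A_j$, so

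$$1/e-\sigma\le e^{-1+n_0/K+x_j}(R-a_j)\le e^{-1+x_j}(1-a_j/R).$$

Hence $a_j/R\le1-e^{-x_j}+e\sigma$. Now use concavity, $\sum_j x_j\le1$, and the bound $1-e^{-x}\le x-x^2/3$ on $[0,1]$. They give

$$\sum_j\frac{a_j}R\le1-\frac1{6L}+2eL\sigma\le1-\frac1{12L}.$$

On the other hand, $\sum_jU(O_j\mid X)\ge U(O\mid X)\ge R$. Therefore

$$\sum_j\big(U(O_j\mid X)-a_j\big)\ge\frac1{36L}.\tag{3}$$

If $t=\infty$, then $\sum_jD(O_j\mid X)\le Y_{n_0}\le2e\sigma$ by (2). By Lemma 1 and Cauchy–Schwarz, the left side of (3) is at most $C\sqrt\sigma$. Thus $\sigma\ge c/L^2$.

If $t<\infty$, apply (2) with $\eta=\sqrt\sigma$ and $n=\lfloor\eta K\rfloor$ to get

$$D(O_j\mid\emptyset)\le D(O\mid\emptyset)\le F_n+Y_n\le7\sqrt\sigma.$$

By Lemma 1, the left side of (3) is at most $CL\sigma^{\gamma/2}$. Thus $\sigma\ge c/L^{4/\gamma}$. ∎

## 4. Conclusion

For symmetric systems of spread at most $\kappa$, the worst-case greedy surplus over $1-1/e$ has order $\kappa^{-1/2}$ at every time. Stratifying the vertices raises the surplus to an inverse power of $\log 2\kappa$. We do not claim that the latter rate is optimal, and we do not treat the coupled multi-image objective of [6].

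## References

[1] J. D. Allagan, K. Pereyra, and W. A. Massey. Discounted Hitting Domination on Graphs with Submodularity, Complexity and Exact Algorithms. arXiv:2609.31535, 2026.

[2] M. Conforti and G. Cornuéjols. Submodular Set Functions, Matroids and the Greedy Algorithm. *Discrete Appl. Math.*, 7:251–274, 1984.

[3] U. Feige. A Threshold of ln n for Approximating Set Cover. *J. ACM*, 45:634–652, 1998.

[4] A. Gionis, E. Terzi, and P. Tsaparas. Opinion Maximization in Social Networks. In *SDM*, 2013.

[5] S. Khanna and B. Lucier. Influence Maximization in Undirected Networks. In *SODA*, 2014.

[6] G. Kim, E. P. Xing, L. Fei-Fei, and T. Kanade. Distributed Cosegmentation via Submodular Optimization on Anisotropic Diffusion. In *ICCV*, 2011.

[7] R.-H. Li, J. X. Yu, X. Huang, and H. Cheng. Random-Walk Domination in Large Graphs. In *ICDE*, 2014.

[8] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An Analysis of Approximations for Maximizing Submodular Set Functions I. *Math. Prog.*, 14:265–294, 1978.

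[9] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[10] G. Schoenebeck, B. Tao, and F.-Y. Yu. Limitations of Greed: Influence Maximization in Undirected Networks Re-visited. In *AAMAS*, 2020.

## Supplementary Material

### A.1. Path Measures

**Shifting:** By symmetry of $Q$, the mass of $\sum_xP_x$ at vertex $v$ and time $a$ equals $P_v(\text{alive at }a)$. This is at most one and nonincreasing in $a$. Consequently, the measure of the paths restarted at time $a$ is dominated by $\sum_xP_x$.

**Reflection:** For finite $a$, define $\bar\mu^a$ by adding to $\mu^a$ walkers born at each vertex $x$ at rate $z_x$ during $[0,a]$. They are observed until time $a$. The density of a trajectory is the product of:

- the conductances of its jumps;
- a factor $e^{-bQ_{xx}}$ for each stay of length $b$ at a vertex $x$;
- the dissipation at its first vertex, if it is born inside the window;
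- the dissipation at its last vertex, if it dies inside the window.

Thus $\bar\mu^a$ is invariant under reflection of time, which exchanges births and deaths. In particular, it puts mass one on each vertex at time $a$.

If an event $E$ remains true whenever a path is prolonged, then

$$\mu^a(E)\le\bar\mu^a(E)\le(1+az_{\max})\,\mu^a(E).\tag{4}$$

**Mismatches:** For disjoint sets, $B\to B'$ is the event that a path visits $B$ and later visits $B'$. A *home map* is a map $o:A\to O$ that fixes every vertex of $A\cap O$. For $B\subseteq A$, let $M_\to(B)$ be the event that a path visits some $s\in B$ and later a vertex of $O\setminus\{o(s)\}$. Let $M_\leftarrow(B)$ be the same event with the order reversed, and let $M(B)$ be their union.

For finite $t$, we put $h=t/8$ throughout.

### A.2. Shortening the Horizon

We propagate smallness by analyticity, a familiar device in unique continuation for heat equations. The tool is the two-constants theorem [9, §4.3]. Let $\Phi$ be holomorphic on a bounded domain and continuous on its closure. Suppose $|\Phi|\le M_1$ throughout and $|\Phi|\le M_0$ on a closed part $J$ of the boundary. Then $|\Phi(w)|\le M_0^\theta M_1^{1-\theta}$, where $\theta$ is the harmonic measure of $J$ at $w$.

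**Lemma 2.** *There is an absolute $\theta\in(0,1)$ such that, for every system, every finite $t$ and every home map,*

$$\mu(M(A))\le C\,\mu^h(M(A))^\theta\,U(A\cup O)^{1-\theta}.$$

**Proof.** It suffices to prove, for disjoint $B,B'$ and $H=B\cup B'$, that

$$\mu(B\to B')\le C\,\mu^h(B\to B')^\theta\,U(H)^{1-\theta}.\tag{5}$$

Indeed, color $O$ red and blue uniformly at random. Let $B$ be the vertices of $A$ with a red home, and let $B'$ be the blue vertices of $O$. These sets are disjoint. A path in $M(A)$ visits both with probability at least $1/4$, and any path that visits both lies in $M(A)$. Applying (5) in both orders gives the lemma.

To prove (5), rescale time so that $t=1$, and put $\varepsilon=\mu^{1/8}(B\to B')$. A *crossing* is a passage from $B$ to $B'$ with no intermediate visit to $H$. Its duration is the time spent outside $H$, possibly zero. Every path in $B\to B'$ contains a crossing.

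A crossing of duration at most $1/64$ lies, with its endpoints, in one of the windows $[j/16,\,j/16+1/8]$, $0\le j\le15$. By shifting, the paths with such a crossing have mass at most $16\varepsilon$.

For longer crossings, let $Q_H$ be the principal submatrix of $Q$ on $V\setminus H$. It is positive semidefinite, and $e^{-aQ_H}$ is entrywise nonnegative. On $V\setminus H$, define

$$\phi(v)=\sum_{b\in H}d_{bv},\qquad\phi'(v)=\sum_{b\in B'}d_{bv},\qquad\psi(v)=\sum_{b\in B}d_{bv}\int_0^{1/16}P_b(\text{alive at }a)\,da.$$

The crossings that begin by time $1/16$ have duration intensity

$$p(a)=\langle\psi,e^{-aQ_H}\phi'\rangle\ge0\qquad(a>0).$$

Survival probabilities are nonincreasing, so the crossings that begin by time $1$ have intensity at most $16p(a)$. Define the entire function $\Phi(w)=\int_{1/64}^wp(a)\,da$. Then

$$\mu(B\to B')\le16\varepsilon+16\,\Phi(1).\tag{6}$$

The crossings counted by $\Phi(1/16)$ end by time $1/8$, and a path has at most eight of them. Therefore $|\Phi|\le8\varepsilon$ on $J=[1/64,1/16]$.

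It remains to bound $\Phi$ in the complex plane. Put $m(a)=\langle\phi,e^{-aQ_H}\phi\rangle$, which is nonnegative and nonincreasing, and put $a_0=1/128$. Off $H$, we have $u(\cdot,1;H)=\int_0^1e^{-aQ_H}\phi\,da$. Since $0\le u\le1$,

$$U(H)\ge\sum_{v\notin H}u(v,1;H)^2=\int_0^1\!\!\int_0^1m(a+b)\,da\,db\ge\tfrac12a_0^2\,m(a_0).$$

For $\operatorname{Re}w\ge a_0$, the spectral theorem and Cauchy–Schwarz give

$$|p(w)|\le\langle\psi,e^{-a_0Q_H}\psi\rangle^{1/2}\langle\phi',e^{-a_0Q_H}\phi'\rangle^{1/2}\le m(a_0)\le2^{15}U(H).$$

The middle step uses $0\le\psi,\phi'\le\phi$.

Hence $|\Phi|\le CU(H)$ on the rectangle $a_0<\operatorname{Re}w<2$, $|\operatorname{Im}w|<1$. Apply the two-constants theorem at $w=1$ to this rectangle with $J$ removed. It gives $\Phi(1)\le C\varepsilon^\theta U(H)^{1-\theta}$, with $\theta\in(0,1)$ absolute. Since $\varepsilon\le U(H)$, inequality (6) yields (5). ∎

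From now on $\gamma=\theta/2$.

### A.3. Proof of Theorem 1

Write $\bar U=U(A\cup O)$ and $D=D(O\mid X)$. Write also $W=U(A\mid O)=\mu(\text{hit }A,\ \text{miss }O)$.

**Lemma 3.** *In the setting of Theorem 1 with $t<\infty$, some home map satisfies $\mu^h(M(A))\le C\sqrt{y\bar U}$.*

**Proof.** For $s\in A$ and $o\in O$, put

$$q_s(o)=P_s(\tau_O\le4h,\ O\text{ is first hit at }o,\ \tau_X>t),\qquad\alpha_s=\sum_oq_s(o).$$

Let $o(s)$ maximize $q_s$, taking $o(s)=s$ for $s\in O$. We show that, for every $\delta\in(0,1/8]$,

$$\mu^h(M(A))\le C\,(\delta\bar U+y/\delta).\tag{7}$$

Optimizing over $\delta$ proves the lemma when $y\le\bar U/64$. In the other case the lemma is trivial.

If $o'\ne o(s)$, then $q_s(o')\le\alpha_s/2$. So with probability at least $\alpha_s/2$, a walk from $s$ visits $O\setminus\{o'\}$ within time $4h$ and avoids $X$ for time $t$. Suppose $\alpha_s\ge a$ on $B$. The strong Markov property at the first completion of $M_\leftarrow(B)$ gives

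$$\mu^{4h}\big(M_\leftarrow(B)\text{ is completed before }X\text{ is hit}\big)\le2D/a.\tag{8}$$

Let $A_0$ consist of the $s\in A$ with $P_s(\tau_X\le t)>\delta$. By the strong Markov property and shifting,

$$\delta\,U(A_0)\le\mu^{2t}(\text{hit }X)\le2U(X).$$

This loss is allowed in (7), so we delete $A_0$ from $A$. Every remaining $s$ satisfies $P_s(\tau_O\le4h)\le\alpha_s+\delta$. Let $A^+=\{s\in A:\alpha_s\ge\delta\}$ and $A^-=A\setminus A^+$. Stopping at the first visit to $A^-$ gives

$$\mu^h(M_\to(A^-))\le2\delta\bar U.\tag{9}$$

**Weak dissipation:** Suppose $hz_{\max}\le1$. Reflection and (4) give

$$\mu^h(M(A))\le4\mu^h(M_\to(A^-))+4\mu^h(M_\leftarrow(A^+)).$$

By (8) and (9), this is at most $8\delta\bar U+8D/\delta+4U(X)$, which proves (7).

For the rest of the proof, $hz_{\max}>1$ and $\lambda=\sqrt\kappa$. We discard the paths that hit $X$ by time $t$, at cost $U(X)$.

**Backward mismatches:** We bound the paths that miss $X$ and complete $M_\leftarrow(A)$ by time $2h$. Put $\beta=\delta/\sqrt\kappa$, and split $A$ into

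$$B_1=\{\alpha_s\ge\beta\},\qquad B_2=\{\alpha_s<\beta,\ P_s(\tau_O\le t)\le\tfrac12\},\qquad B_3=A\setminus(B_1\cup B_2).$$

By (8), the contribution of $B_1$ is at most $2\sqrt\kappa D/\delta$.

For $B_2$, consider the walkers of $\bar\mu^{4h}$ born during $[0,2h]$. Each is observed for a time between $2h$ and $4h$, and its reflection dies inside the window. Hence

$$\begin{aligned}2hz_{\min}\,\mu(O\to B_2\text{ by time }2h,\ \text{miss }X)&\le\bar\mu^{4h}(B_2\to O,\ \text{miss }X,\ \text{die in the window})\\&\le\beta\,\bar\mu^{4h}(\text{hit }B_2).\end{aligned}$$

Reflection also gives

$$\bar\mu^{4h}(O\to B_2)=\bar\mu^{4h}(B_2\to O)\le\tfrac12\,\bar\mu^{4h}(\text{hit }B_2).$$

From $B_2$, the walk avoids $O$ for time $t$ with probability at least $1/2$. Together with (4), these facts give

$$\bar\mu^{4h}(\text{hit }B_2)\le2(1+4hz_{\max})\,\mu^{4h}(\text{hit }B_2\text{ before }O)\le20hz_{\max}W.$$

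The contribution of $B_2$ is therefore at most $10\beta\kappa W\le10\sqrt\kappa W$.

For $s\in B_3$, we have $P_s(\tau_O\le4h)\le2\delta\le1/4$, and so $P_s(4h<\tau_O\le t)\ge1/4$. Continue the walkers of $\bar\mu^{4h}$ beyond the window. At least a quarter of the mass that hits $B_3$ in the window is alive at time $4h$ and hits $O$ within a further time $t$. The mass at time $4h$ is one at each vertex, so $\bar\mu^{4h}(\text{hit }B_3)\le4U(O)$. The contribution of $B_3$ is thus at most

$$\bar\mu^{4h}(O\to B_3)=\bar\mu^{4h}(B_3\to O)\le8\delta\bar U.$$

**Forward mismatches:** Discard the paths just bounded. At cost $D$, also discard those that visit two vertices of $O$. Every remaining path of interest misses $X$, visits exactly one vertex of $O$, and has no backward mismatch by time $2h$.

Let $E(B)$ be the set of these paths that complete $M_\to(B)$ by time $h$. Inequality (9) handles $E(A^-)$. Split $A^+$ into

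$$B_4=\{s\in A^+:P_s(\tau_O>t)\ge\kappa^{-1/2}\},\qquad B_5=A^+\setminus B_4.$$

A path in $E(B_4)$ hits $B_4$ before $O$, since otherwise it would have a backward mismatch. Stopping at the first visit to $B_4$ gives

$$\mu(E(B_4))\le\mu^h(\text{hit }B_4\text{ before }O)\le\sqrt\kappa\,W.$$

For $B_5$, consider the walkers of $\bar\mu^{2h}$ born during $[0,h]$ whose trajectories are initial segments of paths in $E(B_5)$. Their mass is at least $hz_{\min}\,\mu(E(B_5))$.

The reflection of such a trajectory misses $X$, visits exactly one vertex of $O$, completes $M_\leftarrow(B_5)$, has no forward mismatch, and dies in the window. It therefore never visits $O$ after first completing $M_\leftarrow(B_5)$. At that stopping time it is in $B_5$, so this continuation has probability less than $\kappa^{-1/2}$. By (4) and (8),

$$hz_{\min}\,\mu(E(B_5))\le\kappa^{-1/2}(1+2hz_{\max})\cdot2D/\delta.$$

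Thus $\mu(E(B_5))\le6\sqrt\kappa D/\delta$. Summing all the contributions proves (7). ∎

**Proof of Theorem 1.** Let $t<\infty$, and put $o_i=o(s_i)$ for the home map of Lemma 3. The quantity $U(s_i\mid S_{i-1}\cup\{o_i\})$ is the mass of the paths that visit $s_i$ and miss $S_{i-1}\cup\{o_i\}$. These events are disjoint for different $i$. A path in any of them either misses $O$ or lies in $M(A)$. By Lemmas 2 and 3, their total mass is at most

$$W+\mu(M(A))\le W+Cy^\gamma\bar U^{1-\gamma}.$$

Since $W\le\min(y,\bar U)$, this proves the theorem for finite $t$.

For $t=\infty$, let the horizon tend to infinity. All quantities in the statement converge, and the constants do not depend on the horizon. One choice of $(o_1,\dots,o_n)$ recurs along a subsequence, and it satisfies the limiting inequality. ∎

### A.4. Proof of Lemma 1

Let $\mu_X$ be the restriction of $\mu$ to the paths missing $X$. Mismatches now refer to a home map from $A$ to $O'$.

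**Reduction to mismatches:** Let $s_1,\dots,s_k$ be the restricted greedy choices, and fix any home map. List $O'$ as $o'_1,\dots,o'_k$, taking $o'_i=o(s_i)$ if this vertex is not yet listed, and any unlisted vertex otherwise. Then $o'_i\ne o(s_j)$ for $j<i$.

A path outside $M(A)$ that visits $o'_i$ therefore misses $s_1,\dots,s_{i-1}$. If it also misses $X$, it is counted in the gain of $o'_i$ at step $i$. That gain is at most the gain of $s_i$. Summing over $i$ gives

$$U(O'\mid X)\le U(A\mid X)+\mu_X(M(A)).\tag{10}$$

**Reflection within a stratum:** Let $E$ be $M_\to(B)$ or $M_\leftarrow(B)$ for some $B\subseteq A$, and let $E^*$ be the other event. Run the walk with dissipation $\tilde z$ from $x$ until it dies. Let $f_E(x)$ be the probability that it misses $X$ and realizes $E$. For finite $t$, we require in addition that the two visits realizing $E$ be at most $h$ apart.

Condition on the first jump from a vertex $x\notin X$. Prepending a stay at $x$ preserves the event, and cannot create it unless $x$ is in the stratum. Hence $\nu=(Q+t^{-1}I)f_E$ is nonnegative on $V\setminus X$ and vanishes there outside the stratum. Since $f_E=0$ on $X$, we have $f_E=G\nu$. By symmetry of $G$,

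$$\sum_xf_E(x)=\langle\nu,G\mathbf1\rangle,\qquad\sum_x\tilde z_xf_E(x)=\langle\nu,G\tilde z\rangle.$$

When these sums are nonzero, their ratio is a weighted average of $\ell$ over the stratum. The second sum is the same for $E$ and $E^*$, because its path density has a factor $\tilde z$ at both ends. Therefore $\sum_x f_E(x)\le2\sum_x f_{E^*}(x)$. For $t=\infty$, this reads

$$\mu_X(E)\le2\mu_X(E^*).\tag{11}$$

For finite $t$, recall that $X=\emptyset$. The extra dissipation $1/t$ spares a path until time $h$ with probability $e^{-1/8}$, so $\mu^h(E)\le e^{1/8}\sum_x f_E(x)$. Two visits at most $h$ apart lie in some window $[jh,(j+2)h]$. Shifting then gives $\sum_x f_{E^*}(x)\le\sum_{j\ge0}e^{-j/8}\mu^{2h}(E^*)$. Thus

$$\mu^h(E)\le20\,\mu^{2h}(E^*).\tag{12}$$

**Choice of homes:** For finite $t$, let $q_s(o)$ be the probability that the walk from $s$ hits $O'$ by time $2h$, and does so first at $o$. For $t=\infty$, let it be the probability that the walk hits $O'$, first at $o$, conditional on missing $X$. In the latter case, $\mu_X$ is Markov with this conditional law. Put $\alpha_s=\sum_oq_s(o)$, and let $o(s)$ maximize $q_s$.

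Fix $\beta>0$ and let $B=\{s\in A:\alpha_s\ge\beta\}$. Write $\mu'=\mu_X$ if $t=\infty$, and $\mu'=\mu^{2h}$ otherwise. The stopping arguments for (8) and (9) give

$$\mu'(M_\leftarrow(B))\le2D(O'\mid X)/\beta,\qquad\mu'(M_\to(A\setminus B))\le\beta\,U(A\mid X).$$

The two reflected events are controlled by (11) or (12). Optimizing over $\beta$ gives

$$\mu_X(M(A))\le C\sqrt{D(O'\mid X)\,U(A\mid X)}\qquad(t=\infty),$$

$$\mu^h(M(A))\le C\sqrt{D(O'\mid\emptyset)\,U(A)}\qquad(t<\infty).$$

In the second case, apply Lemma 2 to pass from $\mu^h$ to $\mu$. Substituting into (10) proves Lemma 1. ∎
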